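# The Price of Fewer Rounds in Nonconvex Decomposition with Global Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition algorithm has two costs: the rounds of communication between the master problem and the subproblems, and the function evaluations made within the subproblems. The experiments in de Miguel's dissertation suggest that communication is governed by the number $n$ of global variables. We determine, in the worst case and for $n\ge2$, how $n$ governs the exchange of one cost for the other.

Consider unconstrained problems with two or more systems and arbitrarily many local variables. Assume that each system objective has an $L$-Lipschitz gradient and that the initial optimality gap of their sum is at most $\Delta$. Let $T=L\Delta/\epsilon^2$. We give a deterministic algorithm that finds an $\epsilon$-stationary point in $R\le T$ rounds with $O(R\,(T/R)^{n+1})$ evaluations.

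Our main result is that this exponent is optimal for every fixed $n\ge2$. For every $\delta>0$ and every $R$ up to a small constant times $T$, any randomized algorithm needs $\Omega(R\,(T/R)^{n+1-\delta})$ evaluations, even if its messages have unlimited length. In particular, with only two global variables, an algorithm that makes $O(T)$ evaluations needs $\Omega(T)$ rounds, as gradient descent does.

## 1 Introduction

In an Optimization Problem with Global Variables (OPGV), several systems share a few variables and keep the rest to themselves. The purpose of decomposition is to let each system do much work on its own and report only occasionally.

De Miguel [dM01] introduced Inexact Penalty Decomposition (IPD) and Exact Penalty Decomposition (EPD) for the nonconvex OPGV and analyzed their local convergence. In his experiments, adding local variables left the amount of communication almost unchanged. He inferred that the methods should be efficient whenever the global variables are few [dM01, Section 5.3.3]. We ask how much of this conclusion any algorithm can guarantee from a remote starting point.

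### 1.1 Problem Statement

We study the unconstrained OPGV

$$\min_{x,y_i}\quad F(x,y_1,\dots,y_N)=\sum_{i=1}^N F_i(x,y_i),\tag{1.1}$$

with global variables $x\in\mathbb R^n$ and local variables $y_i\in\mathbb R^{n_i}$. The problem belongs to the class $\mathcal P(n,N,L,\Delta)$ if every $\nabla F_i$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. The dimensions $n_i$ are arbitrary. A point is *$\epsilon$-stationary* if the Euclidean norm $|\nabla F|$ is at most $\epsilon$ there. Throughout, $T=L\Delta/\epsilon^2$.

**Definition 1.1** An *$(R,Q)$-algorithm* works in $R$ rounds and may use shared random numbers. During a round, system $i$ evaluates $F_i$ and $\nabla F_i$ at points of its choice. Each point may depend on everything learned in earlier rounds and on the system's own evaluations in the current round. When the round ends, the systems pool all their information. After round $R$ the master returns a point. At most $Q$ evaluations are made in total.

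Definition 1.1 covers IPD and EPD with any master algorithm, any parameter updates, and any subproblem solver that works through evaluations. Each call from the master to the subproblems is a round. Similar models are used in parallel optimization [WWS+18].

### 1.2 State of the Art

**Decomposition algorithms.** The local theory of [dM01] was developed in [DM06, DN08]. Lou et al. [LLWW25] prove global convergence of a barrier decomposition under assumptions on the warm-started subproblem solver. Pillutla et al. [PMM+22] analyze local gradient steps for problems of the form (1.1). With exact gradients and full participation, their bounds give $O(\epsilon^{-2})$ rounds. These works give convergence guarantees, not lower bounds.

**Lower bounds on rounds.** Arjevani and Shamir [AS15] bound the number of rounds by giving alternate links of a chain of variables to different machines. Nonconvex versions appear in [SH19, PWW+22]. The chain consists of shared variables, so these arguments need at least as many global variables as rounds. For fixed $n$ they give only a constant.

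**Lower bounds on evaluations.** Carmon et al. [CDHS20] show that $\Omega(T)$ evaluations are needed in high dimension. Zhou et al. [ZHTS25] extend this to batches of parallel evaluations. Their result does not bound our rounds, within which a system works adaptively. The bound $\Omega(T)$ is now known in every fixed dimension from seven on [ZLS26], and up to logarithms in dimension six [OPW26]. In the plane, $O(\sqrt T)$ evaluations suffice [HZ23]. We know of no earlier lower bound larger than order $T$ for (1.1) with a fixed number of global variables and adaptive work within rounds.

### 1.3 Main Contributions

Fix $n,N\ge2$ and $\delta\in(0,1)$. Let $Q^*(R)$ be the least $Q$ for which some $(R,Q)$-algorithm finds an $\epsilon$-stationary point, with probability at least $1/2$, on every problem in $\mathcal P(n,N,L,\Delta)$. We prove that there are positive constants $c_\delta=c_\delta(n)$ and $C_{n,N}$ such that

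$$c_\delta\,R\,(T/R)^{n+1-\delta}\ \le\ Q^*(R)\ \le\ C_{n,N}\,R\,(T/R)^{n+1}\qquad(1\le R\le c_\delta T).\tag{1.2}$$

Gradient descent uses $O(T)$ rounds and evaluations. By (1.2), dividing the rounds by $S$ multiplies the evaluations by essentially $S^n$. The upper bound supports de Miguel's observation, since it does not involve the number of local variables. The lower bound shows how far the observation can be taken. It uses polynomially many local variables in $T$, and it holds even if all local minimizers are nondegenerate.

The lower bound rests on a recursive construction in which one system holds a *lock* and the other holds its *key*. Without the key, the first system must search the same region of the global variable space many times over. This repetition raises the exponent from $n$ to $n+1$.

Several supporting devices are borrowed. The alternation between two systems follows [AS15]. The use of random directions and a radial penalty to hide variables follows [CDHS20]. A one-sided penalty like our $\mu$ appears in [Tyu25], and nested constructions for a single function appear in [OPW26].

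### 1.4 Overview of Remaining Sections

Section 2 proves the upper bound. Section 3 constructs the hard problems, and Section 4 proves the lower bound. Section 5 lists the questions that remain open.

## 2 Table Decomposition

Between two rounds, a system cannot know which path the global variables ought to follow. It can, however, follow all short grid paths at once and keep the best local variables found for each endpoint. We call this use of dynamic programming [Bel57] Table Decomposition (TD).

### 2.1 Computational Procedure

Set $h=\epsilon/(NL\sqrt{2n})$ and choose an integer $I\ge1$. A round starts from a point $(z^0,y_1^0,\dots,y_N^0)$, initially the origin. Let $\mathcal G_t=\{z^0+ha:\ a\in\mathbb Z^n,\ \|a\|_1\le t\}$.

- **Step 1 (Subproblems).** System $i$ sets $y_i^0(z^0)=y_i^0$. For $t=0{:}I-1$, each $z\in\mathcal G_t$ offers the candidate
$$y_i^t(z)-\tfrac1L\nabla_{y_i}F_i(z,y_i^t(z))$$
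to itself and to its $2n$ grid neighbors. Each $z'\in\mathcal G_{t+1}$ keeps as $y_i^{t+1}(z')$ the offered candidate with the smallest value of $F_i(z',\cdot)$.

- **Step 2 (Master problem).** If some point $(z,y_1^t(z),\dots,y_N^t(z))$ is $\epsilon$-stationary, return it. Otherwise start the next round from the point with $t=I$ that has the smallest value of $F$.

### 2.2 Finite Convergence

**Theorem 2.1** *On $\mathcal P(n,N,L,\Delta)$, TD makes at most $C_{n,N}I^{n+1}$ evaluations per round, and it stops within $R$ rounds if $RI>4nNT$. Hence for $1\le R\le T$, $O(R(T/R)^{n+1})$ evaluations suffice.*

**Proof:** In one round each system makes at most $1+(2n+1)I(2I+1)^n$ evaluations.

Let $m_t$ be the minimum of $\sum_iF_i(z,y_i^t(z))$ over $z\in\mathcal G_t$. At a minimizing point write $g_0=\nabla_xF$ and $g_i=\nabla_{y_i}F_i$. If $z'$ is $z$ or a neighbor of $z$, the Lipschitz condition gives

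$$m_{t+1}\le m_t+g_0^T(z'-z)+\frac{NL}2|z'-z|^2-\frac1{2L}\sum_{i=1}^N|g_i|^2 .$$

Suppose the point is not $\epsilon$-stationary. If $\sum_{i\ge1}|g_i|^2\ge\epsilon^2/2$, take $z'=z$. Otherwise some component of $g_0$ exceeds $\epsilon/\sqrt{2n}$ in magnitude, and we step against it. In both cases $m_{t+1}\le m_t-\epsilon^2/(4nNL)$. Thus $R$ unsuccessful rounds would decrease $F$ by more than $\Delta$. ■

## 3 A Hard Problem Set

The hard problems are obtained in four steps: (i) a sequence of landscapes in the global variables, (ii) a recursion that turns landscapes into locks and keys, (iii) a chain of locks shared by two systems, and (iv) a random change of local variables.

### 3.1 Notation

Fix $n\ge2$ and an integer $k\ge2n$. Constants $C,C_1,\dots$ depend only on $n$. Constants $K,K_0,\dots$ depend only on $n$ and $k$. Unnumbered constants may change from line to line. All functions below are infinitely differentiable.

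Write $x=(x_1,\bar x)$ with $\bar x=(x_2,\dots,x_n)$, and $\partial_l=\partial/\partial x_l$. Set

$$\alpha=\frac1{9n},\qquad M=180nk,\qquad\text{so that }\alpha M=20k.$$

We use three fixed functions:

- $f(x)=|x|^2/\alpha$;
- a convex $\rho$ with $\rho=0$ on $(-\infty,\alpha]$ and $\rho'=1$ on $[2\alpha,\infty)$;
- a nonincreasing function $\chi$ of $|x|$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge3/4$.

The rescaling $g^{[r]}(x)=r\,g(x/r)$ preserves slopes. We abbreviate $f_r=f^{[r]}$ and $\rho_r=\rho^{[r]}$.

The set of *centers* is $\mathcal C=20\cdot\{2k+1,\dots,4k\}^n$. The *cell* of a center $c$ is the open unit ball around it. Centers with the same $\bar c$ form a *row*. The *slab* of that row is $\{x:|x_l-c_l|<10,\ l=2{:}n\}$. Different rows have disjoint slabs, and all cells lie in $|x|<M/2$.

A *code* is a sequence of centers $c^1,\dots,c^k$ in distinct rows. Let $\mathcal C_j$ be the set of centers outside the rows of $c^1,\dots,c^{j-1}$. There are at least $2k$ rows, so

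$$|\mathcal C_j|\ge(2k)^n/2\ge2k^n.\tag{3.1}$$

For each center $c$, fix a curve $\gamma_c:\mathbb R\to\mathbb R^{n-1}$ whose components have derivatives in $[0,10]$. We require that it equal $0$ on $(-\infty,10k]$, equal $(c_2-5,c_3,\dots,c_n)$ on $[20k,c_1-10]$, and equal $\bar c$ on $[c_1-2,\infty)$. The *tube*

$$O_c=\{x:\ -2\le x_1\le c_1+2,\ |\bar x-\gamma_c(x_1)|\le2\}$$

leads from the origin to the cell of $c$, passing beside the earlier cells of its row. It lies in $|x|<M/2$.

### 3.2 Landscapes

For a given code we define landscapes $\Phi_j=g_j+S_j$, $j=1{:}k+1$. The gentle part $g_j$ leads along a tube to $c^j$. The steep part $S_j$ tilts all the other cells of $\mathcal C_j$.

#### The Gentle Part

**Lemma 3.1** *Each code determines functions $g_1,\dots,g_{k+1}$ with the following properties. In (a)–(c), $j\le k$ and $c=c^j$.*

*(a) $g_j(x)=f(x-c)$ on the cell of $c$, and $|\nabla g_j|\ge1$ elsewhere.*

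*(b) $\partial_1g_j\ge1$ at the points of $O_c$ with $x_1\ge c_1+\alpha$.*

*(c) Outside $O_c$, $\partial_lg_j\ge1$ wherever $x_l\ge20k$.*

*(d) For $|x|\ge M/2$, $\nabla g_j(x)=a_jx$ with a constant $a_j\ge2/\alpha$.*

*(e) $g_j-g_1$ depends only on $c^1,\dots,c^{j-1}$.*

**Proof:** For a center $c$, use the coordinates $(\tau,\zeta)=(x_1,\bar x-\gamma_c(x_1))$ to define

$$\Theta_c:(\tau,\zeta)\mapsto(\tau-\beta(\zeta)\theta(\tau),\ \zeta).$$

Here $0\le\beta\le1$, with $\beta=1$ for $|\zeta|\le3/2$ and $\beta=0$ for $|\zeta|\ge2$. The function $\theta$ vanishes outside $(-2,c_1+2)$, equals $c_1$ on $[c_1-\frac32,c_1+\frac32]$, and satisfies $0\le\theta\le c_1$ and $\theta'<1$. Such a $\theta$ exists because it has an interval of length $c_1+\frac12$ on which to rise.

The map $\Theta_c$ is a diffeomorphism of $\mathbb R^n$. It is the identity outside $O_c$ and equals $x-c$ for $|x-c|\le3/2$. Hence on $|x-c|\ge3/2$ we have $|\Theta_c|\ge3/2$ and $\nabla|\Theta_c|^2\ne0$.

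If $x\in O_c$ and $x_1\ge c_1+\alpha$, then $\gamma_c$ is constant near $x_1$ and $\tau^*=x_1-\beta\theta\ge\alpha$. Therefore

$$\partial_1\tfrac12|\Theta_c|^2=(1-\beta\theta')\left[\tau^*+\gamma_c'(\tau^*)^T(\gamma_c(\tau^*)+\zeta)\right]>0.\tag{3.2}$$

Indeed, the bracket equals $\tau^*$ if $\tau^*\le10k$, and otherwise it exceeds $10k-20\sqrt n>0$.

Let $f^j$ be a radial function with $f^j(0)=0$ and $\nabla f^j(x)=\lambda_j(|x|)x$. We take $\lambda_j\ge2/\alpha$, with $\lambda_j=2/\alpha$ on $[0,1]$ and $\lambda_j=a_j$ on $[3/2,\infty)$. Let $f^{k+1}=f$. Put $d_{j,c}=f^j\circ\Theta_c-f^j$, which vanishes outside $O_c$, and define

$$g_j=f^j+\sum_{i=j}^kd_{i,c^i}.$$

Properties (d) and (e) are immediate. For $j\le k$ and $c=c^j$,

$$g_j=f^j\circ\Theta_c+\sum_{i>j}d_{i,c^i}.$$

The tubes of other rows miss the ball $|x-c|\le3/2$. On that ball $g_j=f^j(x-c)$, and (a) and (b) hold.

Outside the ball, the first term has gradient $a_j\nabla\frac12|\Theta_c|^2$, which equals $a_jx$ off the compact set $O_c$. The gradient of the sum is bounded in terms of $a_{j+1},\dots,a_k$. By (3.2) and compactness, (a)–(c) hold for all codes if we choose $a_k,a_{k-1},\dots,a_1$ sufficiently large, in that order. ■

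There are finitely many codes. Hence some $K_0$ bounds every $g_j$ and its first two derivatives on $|x|\le M$.

#### The Steep Part

Fix three functions of one variable:

- $\psi$, with values in $[0,1]$, equal to $1$ on $[-7,7]$, zero outside $(-8,8)$, and nonincreasing on $[0,\infty)$;
- $\xi$, with values in $[0,1]$, equal to $1$ on $[-1,8]$, zero outside $(-3,9)$, and nondecreasing on $(-\infty,8]$;
- $\eta\ge0$, zero outside $(-2,2)$, with $\eta(\tau)=2\tau+4$ on $[-1,1]$.

Let $w=2+\max\eta+\max|\eta'|$. For a center $c$ put

$$\psi_c(x)=\prod_{l\ge2}\psi(x_l-c_l),\qquad X_c(x)=\xi(x_2-c_2)\prod_{l\ge3}\psi(x_l-c_l)\sum_{c'}\eta(x_1-c_1'),$$

where $c'$ runs over the centers other than $c$ in the row of $c$. Given numbers $0\le\Lambda\le G$, define the *walls*

$$W_i=Gw\Big(1-\sum_{i'\le i}\psi_{c^{i'}}\Big)\rho_M(x_1)+\Lambda\,\psi_{c^i}\,\rho(x_1-c^i_1)+GX_{c^i},\qquad i=1{:}k.$$

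Set $S_j=\sum_{i=j}^kW_i$, so that $S_{k+1}=0$. Each $W_i$ is nonnegative, and $S_j-S_1$ depends only on $c^1,\dots,c^{j-1}$. On $|x|\le M$, $S_j$ and its first two derivatives are bounded by $KG$.

**Lemma 3.2** *Let $j\le k$ and $c=c^j$.*

*(a) $0\le S_j\le2kwG\rho_M(x_1)$ and $|\partial_1S_j|\le CkG$. For $|x|\ge M/2$, $\partial_1S_j\ge0$.*

*(b) On $O_c$, $S_j=W_j=\Lambda\rho(x_1-c_1)$.*

*(c) The cell of any other center in $\mathcal C_j$ misses $O_c$. On that cell $W_j\ge G$ and $\partial_1S_j\ge2G$.*

*(d) At every point, either $\partial_1S_j\ge0$, or else $\partial_2S_j\ge0$ and $x_2\ge20k$.*

**Proof:** We have $\rho_M'=1$ on $[40k,\infty)$, and hence $\rho(x_1-c_1^i)\le\rho_M(x_1)$. The support of $X_{c^i}$ lies in its slab, in $x_1\ge40k+18$, and in $|x|<M/2$. Thus the first two terms of $W_i$ together are at most $Gw\rho_M$, and so is the third. Only the third term can have a negative $\partial_1$, and that derivative is at least $-G(w-2)$. These facts give (a).

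For $x_1\le20k$ all terms vanish. On the rest of $O_c$ we have $\psi_c=1$. We also have $X_c=0$ there: $\xi$ vanishes when $x_1\le c_1-10$, and the $\eta$ terms vanish when $c_1-10\le x_1\le c_1+2$. This gives (b).

Consider the slab of a row of $\mathcal C_j$ other than that of $c$. There $W_j=Gw\rho_M$. Hence $\partial_1S_j\ge2G$ for $x_1\ge40k$, and $\partial_1S_j\ge0$ otherwise. The cells of this row miss $O_c$, because the part of $O_c$ with $x_1\ge20k$ lies in the slab of $c$.

In the slab of $c$,

$$S_j=(k-j+1)Gw(1-\psi_c)\rho_M(x_1)+\Lambda\psi_c\,\rho(x_1-c_1)+GX_c .$$

On the other cells of this row, $X_c\ge2$ and $\partial_1X_c=2$. Since $X_c=0$ on $O_c$, this completes (c). For (d) we distinguish three cases.

- If $x_2-c_2\le-3$, then $\partial_1X_c=0$, so $\partial_1S_j\ge0$.
- If $x_2-c_2\ge8$, then $\psi_c=0$. The slope of the first term outweighs that of the third, so $\partial_1S_j\ge0$.
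- Otherwise $\partial_2\psi_c\le0$ and $\partial_2X_c\ge0$. The coefficient of $\psi_c$ is nonpositive, so $\partial_2S_j\ge0$. Here $x_2\ge20k$.

Outside the slabs considered, $S_j$ contains no term $X_{c^i}$, and $\partial_1S_j\ge0$. ■

**Proposition 3.3** *Let $j\le k$ and $c=c^j$. On the cell of $c$, $\Phi_j=f(x-c)+\Lambda\rho(x_1-c_1)$. On the other cells of $\mathcal C_j$, $\partial_1\Phi_j\ge2G+1$. Everywhere else, $|\nabla\Phi_j|\ge1$.*

**Proof:** The first two statements follow directly from the two lemmas. On $O_c$ we have $\nabla S_j=\Lambda\rho'(x_1-c_1)e_1$. We apply Lemma 3.1(a) if $x_1\le c_1+\alpha$, and Lemma 3.1(b) otherwise. Outside $O_c$, if $x_1\le20k$ then $\nabla S_j=0$ and Lemma 3.1(a) applies. If $x_1>20k$, we combine Lemmas 3.1(c) and 3.2(d). ■

### 3.3 Locks and Keys

A *pair* of level $\ell$ consists of a key $u(x)$ and a lock $H(x,v,s)$. The components of $v$ are called *switches*, and the scalar $s$ is the *output*. Each level has a radius $r=M^\ell$, two numbers $0\le\Lambda\le G$, and a *background*

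$$b(x)=f_r(x)+\Lambda\rho_r(x_1).$$

We need three nondecreasing functions of one variable:

- $\sigma_r(t)=\sigma((t-1)/r)$, where $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$;
- $\nu_r$, zero on $(-\infty,\frac12]$ and constant on $[r+2,\infty)$, with $\nu_r'\le1$, $\nu_r'=1$ on $[1,r+1]$, and $|\nu_r''|\le C$;
- $\pi$, with values in $[0,4]$, with $\pi'=1$ on $[-1,1]$ and $\pi'=0$ outside $(-2,2)$.

The constants $E$, $G_0$ and $C_1\ge2w$ in the next definition are fixed in Lemmas 3.5 and 3.6.

**Definition 3.4** At level $0$, let $\Lambda=0$, $G=G_0$, $u=0$, and $H=-\chi(x)\pi(s)$.

Given level $\ell$, we mark level $\ell+1$ with a plus sign. Set $r^+=Mr$, $\Lambda^+=2kwG$, and $G^+=C_1kG$. Draw a code by choosing $c^j$ uniformly from $\mathcal C_j$ for $j=1{:}k$. Independently of the code and of each other, draw pairs $(u_{j,c},H_{j,c})$ of level $\ell$ for $j=1{:}k$ and $c\in\mathcal C$. Give them disjoint switches, and translate pair $(j,c)$ to the point $rc$. Its cell is the ball of radius $r$ around that point.

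Introduce new switches $t_1,\dots,t_k$. Set the output of $H_{j,c}$ to $t_j$ if $c=c^j$, and to $0$ otherwise. Write $u_j=u_{j,c^j}$ and $D=(E+2K_0)r$. The *stages* are

$$J_j=\Phi_j^{[r]}+\sum_{i\ge j}u_i+\sum_{c\in\mathcal C_j}H_{j,c}-jD\quad(j\le k),\qquad J_{k+1}=\Phi_{k+1}^{[r]}-\pi(s)-(k+1)D.$$

Join them by setting $Z_{k+1}=J_{k+1}$ and

$$Z_j=(1-\sigma_{r^+}(t_j))\,J_j+\sigma_{r^+}(t_j)\,Z_{j+1}-\nu_{r^+}(t_j).$$

Finally, with $U=\Phi_1^{[r]}+\sum_iu_i-D$ and $\chi^+(x)=\chi(x/r^+)$, let

$$u^+=\chi^+\cdot(U-b^+),\qquad H^+=\chi^+\cdot(Z_1-U).$$

A pair of radius $r$ vanishes for $|x|\ge3r/4$. The derivative of its lock with respect to a switch or the output vanishes when that variable is at least $r+2$. We shall use three identities:

$$b^++u^++H^+=(1-\chi^+)b^++\chi^+Z_1,\tag{3.3}$$

$$Z_1=\sum_{j=1}^{k+1}\omega_jJ_j-\sum_{j=1}^k\nu_{r^+}(t_j)\prod_{i<j}\sigma_{r^+}(t_i),\tag{3.4}$$

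$$J_j-U=(\Phi_j-\Phi_1)^{[r]}-\sum_{i<j}u_i+\sum_{c\in\mathcal C_j}H_{j,c}-(j-1)D\qquad(j\le k).\tag{3.5}$$

In (3.4), $\omega$ is a probability vector that is affine in each $\sigma_{r^+}(t_i)$. Identity (3.5) shows that stage $j$ of the lock involves $c^j$ only through the output of one smaller lock.

**Lemma 3.5** *For a suitable $E=E(n,k)$, every pair satisfies $u\le0$, $H\le0$, and*

$$H+u+\Lambda\rho_r(x_1)\ge-Er.\tag{3.6}$$

*Moreover, $H$ is nonincreasing in every switch and in the output.*

**Proof:** Level $0$ requires only $E\ge4$. Assume the result at level $\ell$ and let $|x|\le r^+$. We claim that

$$W_j^{[r]}+u_j+\sum_{c\in\mathcal C_j}H_{j,c}\ge-Er.$$

On the cell of $c^j$ this is (3.6), by Lemma 3.2(b). On another cell of $\mathcal C_j$, the induction hypothesis gives $H_{j,c}\ge-Er-\Lambda r$, while $W_j^{[r]}\ge Gr$. Elsewhere the left side is nonnegative.

The claim and the choice of $D$ give $J_j\ge J_{j+1}$ for all values of the switches and the output. Backward induction gives $Z_j\le J_j$, and so

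$$\frac{\partial Z_j}{\partial t_j}=\sigma_{r^+}'\cdot(Z_{j+1}-J_j)+(1-\sigma_{r^+})\frac{\partial J_j}{\partial t_j}-\nu_{r^+}'\le-\nu_{r^+}'(t_j).\tag{3.7}$$

Monotonicity in the remaining variables is inherited from the $J_j$. Next, $H^+\le\chi^+\cdot(J_1-U)\le0$. Also $u^+\le0$, by Lemma 3.2(a) and because $g_1^{[r]}\le D$.

Finally, $Z_1\ge J_{k+1}-k(r^++2)$. Hence

$$H^++u^++\Lambda^+\rho_{r^+}\ge\chi^+\cdot(Z_1-f_{r^+})\ge-((k+1)E+K)\,r,$$

with $K$ independent of $E$. Since $M\ge k+2$, the choice $E=\max(K,4)$ gives (3.6) at level $\ell+1$. ■

Let $\|g\|_r=\sup\,(|g|/r^2+|\nabla g|/r+\|\nabla^2g\|)$, with derivatives taken in all variables. In the next lemma it is essential that $C$ does not depend on $k$.

**Lemma 3.6** *For suitable $G_0=G_0(n,k)$ and $C_1$, every pair of level $\ell$ satisfies*

$$|\partial_1H|,\ |\partial_1u|\le G,\qquad \|H\|_r,\ \|u\|_r,\ G/r\le KC^\ell.$$

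**Proof:** We argue by induction and take suprema over $|x|\le r^+$. At any $x$, at most one lock and one key in $J_j$ are nonzero. By Lemma 3.5, each is at most $(E+G)r$ in magnitude.

By Lemma 3.2(a), the functions $J_j$, $Z_1$, $U$ and $b^+$ have $|\partial_1|\le CkG+K$, and their magnitudes are at most $(CkG+K)r^+$. Since $|\nabla\chi^+|\le C/r^+$, we obtain $|\partial_1H^+|,|\partial_1u^+|\le CkG+K$, with constants independent of $G_0$ and $C_1$. Take $C_1\ge C+1$, and take $G_0\ge K$ large enough for level $0$. The first bound follows, and $G/r=G_0(C_1k/M)^\ell\le KC^\ell$.

Let $L_\ell$ bound the two norms at level $\ell$. Then $\|J_j\|_r$, $\|U\|_r$ and $\|b^+\|_r$ are at most $2L_\ell+K(1+G/r)$.

Regard $\omega$ as a function of the numbers $\sigma_{r^+}(t_i)$. Its first partial derivatives have $\ell_1$ norm at most $2$, and its second partial derivatives have $\ell_1$ norm at most $4$. Therefore

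$$\sum_j|\nabla\omega_j|\le\frac{Ck}{r^+}\le\frac Cr,\qquad\sum_j\|\nabla^2\omega_j\|\le\frac{Ck^2}{(r^+)^2}\le\frac C{r^2}.$$

By (3.4), $\|Z_1\|_r\le C\max_j\|J_j\|_r+K$. Multiplication by $\chi^+$ costs another factor $C$, and $\|\cdot\|_{r^+}\le\|\cdot\|_r$. Thus $L_{\ell+1}\le CL_\ell+K(1+G/r)$, which gives the result. ■

**Lemma 3.7** *Suppose all switches are at least $-1$ and $|s|\le1$. Then at every $x$, either $|\nabla_x(b+u+H)|\ge1$, or the derivative of $H$ with respect to some switch or the output is at most $-1$.*

**Proof:** At level $0$, $\partial H/\partial s=-1$ if $|x|\le1/2$. Otherwise the $x$-gradient is $\lambda x$ with $\lambda\ge2/\alpha$. For the induction step we use (3.3) and distinguish two cases.

*Case 1 ($|x|\ge r^+/2$).* No smaller pair is present, so $Z_1=\sum_j\omega_j\Phi_j^{[r]}-D'$, where $D'\ge D$ does not depend on $x$. The function (3.3) is the sum of

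$$(1-\chi^+)f_{r^+}+\chi^+\Big(\sum_j\omega_jg_j^{[r]}-D'\Big)\qquad\text{and}\qquad(1-\chi^+)\Lambda^+\rho_{r^+}+\chi^+\sum_j\omega_jS_j^{[r]}.$$

In each expression, on the support of $\chi^+$, the function multiplying $\chi^+$ is no larger than the one multiplying $1-\chi^+$. Moreover, $\nabla\chi^+$ is a nonpositive multiple of $x$.

By Lemma 3.1(d), the first expression therefore has gradient $\lambda x$ with $\lambda\ge2/(\alpha r^+)$. By Lemma 3.2(a), the second vanishes for $x_1\le\alpha r^+$ and has $\partial_1\ge0$ elsewhere. Hence the total gradient has norm at least $1/\alpha$ if $x_1\le\alpha r^+$, and its first component is at least $2$ otherwise.

*Case 2 ($|x|<r^+/2$).* Now (3.3) equals $Z_1$. Let $j$ be the first index with $t_j<r^++1$. If there is none, $\partial Z_1/\partial s=-1$. If $t_j\ge1$, then $\partial Z_1/\partial t_j\le-1$ by (3.7).

Otherwise $t_j\in[-1,1)$. With $t_1,\dots,t_{j-1}$ held fixed, $Z_1$ is locally $J_j-\nu_{r^+}(t_j)$ plus a constant. We apply Proposition 3.3.

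- On the cell of $c^j$, $J_j=b(x-rc^j)+u_j+H_{j,c^j}-jD$. The induction hypothesis applies, with output $t_j$.
- On another cell of $\mathcal C_j$, at most one lock and one key are present. Hence $\partial_1J_j\ge(2G+1)-2G=1$.
- Elsewhere, $|\nabla_xJ_j|=|\nabla\Phi_j^{[r]}|\ge1$. ■

### 3.4 A Problem with Two Systems

Fix a level $\ell$ and an even number $P\ge4$. For $p=1{:}P$, let *phase* $p$ consist of an independent pair $(u_p,H_p)$ of level $\ell$, translated to $10pr\,e_1$. Its cell is the ball of radius $r$ around that point, and its output is a new switch $t_p$. System 1 owns the odd phases and their switches. System 2 owns the even ones.

Write $\sigma_p=\sigma_r(t_p)$. By convention $\sigma_p=1$ for $p\le0$, $\sigma_p=0$ for $p>P$, and $u_{P+1}=0$.

Let $\kappa=4/\alpha$. Choose a convex function $B$ with $B=0$ on $(-\infty,-2r]$, $B'=2\kappa+3G$ on $[2r,\infty)$, $B''\le C(1+G)/r$, and

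$$B(\tau)=\frac{\tau^2}{\alpha r}+\Lambda\rho_r(\tau)+\kappa\tau+\text{const}\qquad\text{on }[-r,r].$$

This is possible because $B'(-r)=2/\alpha$ and $B'(r)=6/\alpha+\Lambda$. Note that $B\ge\Lambda\rho_r$ on $[-r,r]$. Put $B_p=B(x_1-10pr)$.

Let $\mu\ge0$ be nonincreasing and zero on $[-\frac12,\infty)$, with $\mu'=-1$ on $(-\infty,-1]$. For $i=1,2$ define

$$\begin{aligned}\tilde F_i={}&\frac12\Big(\frac{|\bar x|^2}{\alpha r}-\kappa x_1\Big)+B_i+(i-1)u_1+\sum_v\mu(v)\\&+\sum_{p}\Big[\sigma_{p-2}(1-\sigma_p)H_p+\sigma_p\,(B_{p+2}-B_p-u_p+u_{p+1}-Er)-\nu_r(t_p)-\sigma_{p+2}\,\pi(t_p)\Big].\end{aligned}$$

The sums run over all switches $v$ and all phases $p$ of system $i$. Thus a system that opens its own lock $H_p$ obtains the key $u_{p+1}$ to the other system's next lock. Let $\tilde F=\tilde F_1+\tilde F_2$.

**Proposition 3.8** *(a) $\|\nabla^2\tilde F_i\|\le KC^\ell$. (b) $\tilde F(0)-\inf\tilde F\le KPr$. (c) If $t_{P-1}<1$ and $t_P<1$, then $|\nabla_x\tilde F|\ge1$ or the derivative of $\tilde F$ with respect to some switch is at most $-1$.*

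**Proof:** (a) A point $x$ lies in the cell of at most one phase. The difference $B_{p+2}-B_p$ is bounded by $C(1+G)r$, and its $x$-derivative is nonzero for at most three values of $p$. Thus a bounded number of terms involve $x$ locally, and Lemma 3.6 bounds their Hessians. The remaining terms contribute a matrix with a bounded number of nonzero entries per row and column, each at most $K(1+G/r)$.

(b) The derivative of $\tilde F$ with respect to $\sigma_p$ is at most

$$-H_p-u_p-(B_p-B_{p+2})-Er.$$

This is nonpositive by (3.6) on the cell of phase $p$, and by monotonicity of $B$ elsewhere. Hence $\tilde F$ is nonincreasing in every switch, with or without the terms $\mu$. Dropping those terms and raising every $t_p$ above $r+2$ gives

$$\tilde F\ge\frac{|\bar x|^2}{\alpha r}-\kappa x_1+B_{P+1}+B_{P+2}-P(Er+r+6).\tag{3.8}$$

The function $B_{P+1}-\kappa x_1$ is increasing for $x_1\ge(10P+11)r$, so the right side is at least $-KPr$. Also $\tilde F(0)=0$.

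(c) By the proof of (b), every contribution to a switch derivative is nonpositive. If a switch is below $-1$, the term $\mu$ proves the claim. If some $t_p\in[1,r+1]$, the term $\nu_r$ does.

Otherwise each $t_p$ is either *on* ($t_p>r+1$) or *off* ($-1\le t_p<1$). If $t_{p+2}$ is on and $t_p$ is off, the term $-\sigma_{p+2}\pi(t_p)$ proves the claim. So assume that, in each system, the phases that are on form an initial segment.

Each system has a phase that is off. Let $p<p'$ be the first such phases of the two systems. Up to terms independent of $x$,

$$\tilde F=\frac{|\bar x|^2}{\alpha r}-\kappa x_1+B_p+B_{p'}+H_p+H_{p'}+u_p+\sum_{q>p}(\sigma_{q-1}-\sigma_q)u_q .$$

Put $\tau=x_1-10pr$.

- If $\tau\ge2r$, then $\partial_1\tilde F\ge\kappa+3G-2G\ge1$.
- If $r<\tau<2r$ or $\tau<-r$, then $|\partial_1\tilde F|=|B'(\tau)-\kappa|\ge2/\alpha$.
- If $|\tau|\le r$, the displayed function is $b(x-10pr\,e_1)+u_p+H_p$ plus a constant, and Lemma 3.7 applies. ■

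### 3.5 A Change of Variables

Let $n_s$ be the number of switches of each system. The gradient of $\tilde F_i$ with respect to its switches is bounded by some $Y\le KC^\ell Pr$. Each of its components is nonpositive and vanishes when the corresponding switch is at least $r+2$. Hence, writing $v$ for the vector of switches,

$$v^T\nabla_v\tilde F_i\ge-n_s(r+2)Y.\tag{3.9}$$

Set $A=10n_s(r+2)(Y+1)$. For $y\in\mathbb R^m$ let $\varphi(y)=\chi(y/4A)\,y$, using the same radial profile $\chi$. Then $\varphi(y)=y$ for $|y|\le2A$, and $|\varphi|\le3A$. Its first and second derivatives have norms at most $C_2$ and $C_2/A$, for every $m$.

Choose a convex $\Omega$ that vanishes on $[0,A]$, has slope $2C_2Y+1$ on $[2A,\infty)$, and satisfies $\Omega''\le C(Y+1)/A$. Let $V_1,V_2\in\mathbb R^{m\times n_s}$ have independent entries, uniform on $\{\pm m^{-1/2}\}$. We call each column the *direction* of its switch. Define

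$$\hat F_i(x,y_i)=\tilde F_i\big(x,V_i^T\varphi(y_i)\big)+\Omega(|y_i|),\qquad\hat F=\hat F_1+\hat F_2.$$

We call the problem *regular* if all singular values of $V_1$ and $V_2$ lie in $[0.9,1.1]$.

**Proposition 3.9** *A regular problem satisfies $\|\nabla^2\hat F_i\|\le\hat L$, where $\hat L=KC^\ell$, and $\hat F(0)-\inf\hat F\le KPr$. Moreover, $|\nabla\hat F|\ge2/5$ at every point where $t_{P-1}<1$ and $t_P<1$.*

**Proof:** The first two statements follow from Proposition 3.8, the chain rule, and $A\ge Y+1$.

If some $|y_i|\ge2A$, then $|\nabla_{y_i}\hat F|\ge2C_2Y+1-1.1C_2Y\ge1$. Otherwise, for both systems,

$$\nabla_{y_i}\hat F=V_i\nabla_v\tilde F_i+\nabla_{y_i}\Omega(|y_i|).$$

If some $\Omega'(|y_i|)\ge1/2$, then $|y_i|\ge A$, and by (3.9) the radial derivative is at least $0.5-0.1$. If not, Proposition 3.8(c) gives either $|\nabla_x\hat F|\ge1$ or $|\nabla_{y_i}\hat F|\ge0.9-0.5$ for some $i$. ■

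## 4 Complexity Analysis

We run an $(R,Q)$-algorithm on the random problem $\hat F$ with $P=4R+2$. We first describe what each evaluation can reveal. Then we count the evaluations needed to open a lock without its key. In this section an evaluation may return derivatives of all orders.

### 4.1 The Ideal Run

The *data* of a pair consist of its code, the data of its smaller pairs, and the directions of its switches. The data of phase $p$ consist of the data of its pair and the direction of $t_p$. Different phases have independent data.

Initially nothing is disclosed, all pairs are *unsolved*, and every pair of positive level has *current stage* $1$. A phase is solved when its pair is.

**Definition 4.1** A point $x$ in the cell of an unsolved pair *visits* that pair as follows.

- A pair of level $0$ becomes solved.
- For a pair of positive level with current stage $j$, suppose that $x$ lies in the cell of an unsolved pair $(j,c)$ with $c\in\mathcal C_j$. Then $x$ visits $(j,c)$. If this solves $(j,c)$, we *test* $c$ by disclosing whether $c=c^j$. If the test succeeds, we disclose the direction of $t_j$ and the data of all pairs of stage $j$. The current stage then advances, or, if $j=k$, the pair becomes solved.

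The data of a solved pair or phase are disclosed.

**Definition 4.2** In the *ideal run*, an evaluation by system $i$ at $(x,y_i)$ first visits the earliest unsolved phase of that system, provided $x$ lies in its cell. The evaluation is then answered using $\hat F_i$ with every undisclosed direction replaced by zero.

At the end of each round, let $p^*$ be the largest solved phase, or $0$ if there is none. All phases up to $\bar p=\min(p^*+2,P)$ are then declared solved.

We enforce the budget $Q$ in the ideal run as well, by stopping the run before it is exceeded.

**Lemma 4.3** *An ideal answer to system $i$ is determined by what has been disclosed about its own phases, together with $u_1$ if $i=2$ and the keys $u_{p+1}$ for its solved phases $p$. It equals the true answer if all undisclosed switches of system $i$ lie in $(-\frac12,\frac12)$ at the evaluation point.*

**Proof:** Restrict the undisclosed switches to $(-\frac12,\frac12)$, where all the functions $\sigma_r$, $\nu_r$ and $\mu$ vanish. We claim the following. If a pair remains unsolved after a visit by $x$, then near $x$ its lock is determined by what has been disclosed, and it depends neither on undisclosed switches nor on its output.

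At level $0$ there is nothing to prove. At a positive level, let $j$ be the current stage after the visit. Since $t_j$ is undisclosed, the lock involves only $J_1-U,\dots,J_j-U$ and $t_1,\dots,t_{j-1}$. By (3.5), all their terms are disclosed except possibly the locks $H_{j,c}$ with $c\in\mathcal C_j$. Such a lock matters only if its cell contains $x$.

If the visit advanced the stage, $x$ lies in the cell of $c^{j-1}\notin\mathcal C_j$, so none of these locks matters. Otherwise suppose that $x$ lies in the cell of $(j,c)$. If that pair is solved, it is disclosed and has failed its test, so its output is $0$. If it is unsolved, it has just been visited. By induction its output plays no role, so it is immaterial whether $c=c^j$. This proves the claim.

Now let $p$ be the earliest unsolved phase of system $i$ after the visit. The terms of its later phases vanish, as do $\sigma_p$ and $\nu_r(t_p)$. If $x$ lies in the cell of phase $p$, the claim applies to $H_p$. If not, $H_p$ vanishes near $x$. All other terms involve only solved phases and the keys listed in the statement. If every phase of system $i$ is solved, the statement is immediate. ■

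**Lemma 4.4** *Suppose $Q\le\frac14R\,(k^{n+1}/2)^\ell$, and let $m$ exceed a suitable polynomial in $A$, $n_s$ and $\log(Q+2)$. With probability at least $5/8$, the problem is regular and the algorithm returns a point with $|\nabla\hat F|\ge2/5$.*

**Proof:** Fix the random numbers of the algorithm and consider the ideal run.

*Step 1 (Conditional distributions).* By Lemma 4.3, the run up to the end of a round, including the value of $\bar p$, is unchanged if we alter the data of phases beyond $\bar p$. So, given $\bar p$ and the data of phases $1{:}\bar p$, the later phases retain their original distribution.

In the following round, fix a system and condition also on all data of the other system's phases. The evaluation points of the fixed system are then determined by the disclosures about its own phases. Each disclosure either reads independent data or answers a question of the form "is $c=c^j$?". Two facts follow. Before each evaluation, every undisclosed direction of this system is uniform. At each test, $c^j$ is uniform among the untested centers of $\mathcal C_j$.

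*Step 2 (Counting).* Let $\mathcal N_h$ be the number of pairs of level $h$ solved by visits during the whole run. An evaluation solves at most one pair of level $0$, so $\mathcal N_0\le Q$. For $h<\ell$, each pair counted by $\mathcal N_h$ causes one test.

Call a test *early* if fewer than $k^n$ tests of the same stage of the same pair precede it. By (3.1) and Step 1, an early test succeeds with conditional probability at most $k^{-n}$. A successful test that is not early follows at least $k^n$ tests of its own stage, so there are at most $\mathcal N_h/k^n$ such successes. Solving a pair of level $h+1$ by visits takes $k$ successful tests. Hence

$$\mathbb E\,\mathcal N_{h+1}\le\frac2{k^{n+1}}\,\mathbb E\,\mathcal N_h,\qquad\text{and so}\qquad\mathbb E\,\mathcal N_\ell\le R/4.$$

By Markov's inequality, $\mathcal N_\ell\le R$ with probability at least $3/4$. The largest solved phase increases by at most two when a visit solves a phase, and by at most two at the end of a round. Thus, with probability at least $3/4$, the final $\bar p$ is at most $4R=P-2$. In that case the directions of $t_{P-1}$ and $t_P$ are still uniform, given the returned point.

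*Step 3 (The true run).* For a uniform direction $a$ and a fixed $y$, Hoeffding's inequality gives

$$\Pr\big(|a^T\varphi(y)|\ge\tfrac12\big)\le2\exp\big(-m/(72A^2)\big).$$

Apply this to every undisclosed direction at every evaluation. When $\bar p\le P-2$, apply it also to $t_{P-1}$ and $t_P$ at the returned point. There are at most $Qn_s+2$ such events.

The problem is regular if all entries of $V_i^TV_i-I$ are at most $0.1/n_s$ in magnitude, and Hoeffding's inequality controls these entries too. For $m$ as stated, the total probability of an exception is at most $1/8$.

If no exception occurs, Lemma 4.3 shows, one evaluation at a time, that the true run coincides with the ideal run. Proposition 3.9 completes the proof. ■

### 4.2 The Lower Bound

**Theorem 4.5** *Let $n\ge2$, $N\ge2$ and $\delta\in(0,1)$. There is $c_\delta>0$, depending only on $n$ and $\delta$, with the following property. Suppose that $1\le R\le c_\delta T$, and that an $(R,Q)$-algorithm returns an $\epsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal P(n,N,L,\Delta)$. Then*

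$$Q\ge c_\delta\,R\,(T/R)^{n+1-\delta}.$$

*The hard problems are infinitely differentiable, and their number of local variables is polynomial in $T$.*

**Proof:** Let systems $3{:}N$ have zero objective and no local variables. For $i=1,2$ set

$$F_i(x,y_i)=3\epsilon\lambda\,\hat F_i(x/\lambda,y_i/\lambda),\qquad\lambda=3\epsilon\hat L/L.$$

For a regular problem, $\nabla F_i$ is $L$-Lipschitz. The inequality $|\nabla\hat F|\ge2/5$ becomes $|\nabla F|\ge6\epsilon/5$. The initial gap is at most $9\epsilon^2\hat LKPr/L$. Since $\hat L=KC^\ell$, $r=(180nk)^\ell$ and $P\le6R$, the gap is at most $\Delta$ whenever

$$T/R\ge K_1(C_3k)^\ell,\tag{4.1}$$

for suitable constants $K_1,C_3\ge1$.

Because $C_3$ does not depend on $k$, we can fix $k\ge2n$ so large that $k^{n+1}/2\ge(C_3k)^{n+1-\delta}$. For $R\le T/K_1$, let $\ell\ge0$ be the largest integer satisfying (4.1).

If $Q\le\frac14R(k^{n+1}/2)^\ell$, then by Lemma 4.4 there is a regular problem on which the algorithm fails with probability at least $5/8$. Hence

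$$Q>\frac R4\,(C_3k)^{\ell(n+1-\delta)}\ge\frac R4\Big(\frac T{K_1C_3kR}\Big)^{n+1-\delta}.$$

Finally, $r$, $P$, $n_s$, $Y$ and $A$ are polynomial in $T$, and therefore so is $m$. ■

Theorems 2.1 and 4.5 together give (1.2).

**Corollary 4.6** *Fix $n,N\ge2$ and $\delta\in(0,1)$. Consider algorithms that succeed with probability at least $1/2$ on all of $\mathcal P(n,N,L,\Delta)$, with $T$ sufficiently large.*

*(a) An algorithm that makes $O(T)$ evaluations needs $\Omega(T)$ rounds.*

*(b) An algorithm that makes at most $q$ evaluations per round needs $\Omega(Tq^{-1/(n+1-\delta)})$ rounds. For $q\ge C_{n,N}$, TD needs only $O(1+Tq^{-1/(n+1)})$ rounds.*

**Proof:** If $R>c_\delta T$, both lower bounds hold. Otherwise insert $Q=O(T)$ or $Q=qR$ into Theorem 4.5. For TD, take the largest $I$ with $C_{n,N}I^{n+1}\le q$. ■

### 4.3 Nondegeneracy and Target Variables

The local theory of [dM01] assumes a constraint qualification, strict complementarity, and the second-order sufficient conditions. The first two hold trivially for (1.1). The third does not affect the lower bound.

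**Proposition 4.7** *Theorem 4.5 remains true if the algorithm need only succeed on problems whose Hessian is nonsingular at every stationary point.*

**Proof:** For fixed parameters there are finitely many regular problems $\hat F$. By Sard's theorem, for almost every vector $a$, all the functions $\hat F+a^T(x,y_1,y_2)$ have only nondegenerate stationary points.

By (3.8) and the terms $\Omega$, each $\hat F$ grows at least linearly at infinity. A sufficiently small $a$ therefore increases the gap by at most one. It also leaves the gradient bound of Proposition 3.9 above $1/3$, which is all that the scaling requires. The vector $a$ is the same for all these problems, so the linear term reveals nothing. ■

**Remark 4.8** IPD and EPD return a target $z$ and a separate copy $x^{(i)}$ of the global variables for each system. Suppose that $|x^{(i)}-z|\le\epsilon/L$, and that the gradient assembled from the points $(x^{(i)},y_i)$ has norm at most $\epsilon$. Then $(z,y_1,\dots,y_N)$ is $(N+1)\epsilon$-stationary. The lower bound thus applies to this stopping rule, with constants that also depend on $N$.

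## 5 Conclusions and Future Research

### 5.1 The Role of the Local Variables

For smooth unconstrained problems with $n\ge2$ global variables, the exponent in the exchange between rounds and evaluations is $n+1$. The number of local variables does not enter the upper bound, but their presence matters. With $n=2$ and no local variables, $O(\sqrt T)$ rounds and evaluations suffice [HZ23]. With local variables, Theorem 4.5 shows that the same number of rounds requires $T^{2-o(1)}$ evaluations.

### 5.2 Open Questions

Our construction needs a second coordinate so that a tube can pass beside a cell. We do not know whether TD is optimal for $n=1$, nor whether $\delta$ can be removed for $n\ge2$. The class $\mathcal P$ bounds only the second derivatives and the initial gap of the total objective. A bound on third derivatives, or on the gap of each $F_i$, might lead to a different exponent. Finally, the lower bound applies to any constrained class that contains (1.1), but we have not extended TD to nonconvex constraints.
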